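# Stable Recovery of Differentially Smooth Signals from Arbitrary Missing Patterns: A Cheeger Inequality and the Critical Density One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential smoothness, the smoothness of temporal differences over a graph, is a standard prior for filling in missing sensor data. The accuracy of methods built on it is governed by an eigenvalue $\lambda$ that depends on the missing pattern. We estimate $\lambda$ for arbitrary deterministic patterns on arbitrary connected weighted graphs. Regard each observation as an edge between a site and a time instant. Let $\kappa$ be the minimum cut of this bipartite graph, measured in space-time boxes whose size is at most the regularization parameter. We prove the Cheeger-type inequality $\lambda\ge c\kappa^2/\ln(2/\kappa)$, with $c$ absolute. Conversely, the cut is at least $\lambda^2/8$ in larger boxes. Their size is quadratic in the original one, with further factors depending on $\lambda$ and the graph, and the squaring is unavoidable. We also show that one half is the critical density. If a fraction $1/2+\delta$ is observed in every box of the given size and in the record of every site, then $\lambda\ge c\delta/\ln^2(e/\delta)$, which is optimal up to the logarithms. At any density below one half, some patterns fail to distinguish two rank-one signals. Applications include an error bound for recovery based on low rank and differential smoothness, and an uncertainty principle for narrow hyperbolic crosses in the plane.**

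***Index Terms*—spatio-temporal signal, graph signal, differential smoothness, missing data, Cheeger inequality, critical density**

## I. Introduction

### A. Motivation

Sensor records have gaps because devices fail, links drop, and networks change over time. Such gaps are clustered and are not chosen by the analyst. A recovery guarantee should therefore apply to the pattern that actually occurred.

A successful prior for such data is that its temporal differences vary slowly over a graph of the sites. Mao, Qiu, Li, and Gu [1] combined this prior with low rank in a convex program, LRDS. Their error bound rests on a contraction condition, which amounts to a lower bound on the smallest eigenvalue of the quadratic part of the program. They asked how easily this condition is met. This paper studies which patterns satisfy it, and with what constant.

Two features make the question difficult. First, the penalty is blind to any sum of a spatial profile and a temporal profile, however rough. A signal with small penalty can thus have components on space-time boxes of all aspect ratios, and these components can cancel on the observed entries. Second, the penalty is a Kronecker product of Laplacians and has off-diagonal entries of both signs. Truncating a signal can increase it, so the usual proof of Cheeger's inequality does not apply.

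### B. Related Works

Differential smoothness was introduced by Qiu et al. [2], who gave a sufficient condition for uniqueness. Giraldo et al. [3] studied the conditioning of the resulting problem and of a Sobolev variant. Random and designed samples for the continuous analogue, mixed smoothness, are surveyed in [4].

Arbitrary patterns are well understood when the penalty vanishes exactly. The signal is then additive, and its estimation error is described by the connectivity of a bipartite graph [5], [6]. Related connectivity and symmetry conditions govern the observability of the one-dimensional wave equation [7]–[9]. For bandlimited functions on Euclidean space, the Logvinenko–Sereda theorem and its extensions show that any positive local density suffices [10], [11]. Section V compares these results with ours.

### C. Contributions

The stability constant $\lambda_\alpha$, boxes, and the local cut $\kappa_\alpha$ are defined in Sections II and III. Here $\alpha$ is the regularization parameter, $N$ is the number of sites, and $d$ is the largest weighted degree. Our main results hold on every connected weighted graph.

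1. *Local connectivity implies stability.* We prove $\lambda_\alpha\ge c\kappa_\alpha^2/\ln(2/\kappa_\alpha)$. A local version controls the well-connected entries of any pattern, at the cost of a logarithm of the record length (Theorem 1).
2. *Stability implies local connectivity at a larger scale.* If $\lambda_\alpha>0$, then $\kappa_{\alpha'}\ge\lambda_\alpha^2/8$ for $\alpha'$ of order $(\alpha/\lambda_\alpha)(1+\alpha d/\lambda_\alpha)\ln N$ (Theorem 2).
3. *The critical density is one half.* Density $1/2+\delta$ in all boxes of size $\alpha$ and in all site records gives $\lambda_\alpha\ge c\delta/\ln^2(e/\delta)$ (Theorem 3).

Examples show that the scale in the first result, the squaring in the second, and the threshold in the third cannot be improved.

The proofs borrow three classical ideas: level-set cuts from Cheeger [12], weighted covering from Fefferman and Stein [13], and intervals split in half by a level set from the John–Strömberg theory of median oscillation [14]. The new step is to cut the observation graph separately for each entry and each level, and then to sum over all box shapes without paying for their number.

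Section II fixes notation, and Section III proves the cut criterion. Section IV treats the critical density and the error of LRDS. Section V compares with earlier work, Section VI extends the density theorem to the plane, and Section VII concludes.

## II. Preliminaries

### A. Spatio-Temporal Signal Recovery

Throughout, $c$ and $C$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$. Let $\mathbf L$ be the Laplacian of a connected undirected weighted graph on $N\ge2$ sites, and let $d=\max_v L_{vv}$. There are $M\ge2$ instants. For $\mathbf X\in\mathbb R^{N\times M}$, the columns of $\mathbf{XD}$ are the differences of consecutive columns of $\mathbf X$. We have $\|\mathbf L\|_2\le2d$ and $\|\mathbf D\|_2\le2$. The differential smoothness penalty is
$$\mathcal E(\mathbf X)=\operatorname{tr}(\mathbf D^{\mathsf T}\mathbf X^{\mathsf T}\mathbf{LXD}).$$

A pattern is a matrix $\mathbf J\in\{0,1\}^{N\times M}$, and its support $\mathcal S$ is the set of observed entries. Given $\mathbf Y=\mathbf J\circ\mathbf X+\mathbf V$ with noise $\mathbf V$, LRDS [1] computes
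$$\widehat{\mathbf X}\in\arg\min_{\mathbf Z}\ \tfrac12\|\mathbf J\circ\mathbf Z-\mathbf Y\|_F^2+\tfrac\alpha2\mathcal E(\mathbf Z)+\mu\|\mathbf Z\|_*,\tag{1}$$
where $\alpha>0$ and $\mu\ge0$. The *stability constant* is
$$\lambda_\alpha=\min_{\|\mathbf X\|_F=1}\big(\|\mathbf J\circ\mathbf X\|_F^2+\alpha\mathcal E(\mathbf X)\big)\in[0,1].\tag{2}$$
For $\alpha\le3/(4\|\mathbf L\|_2)$, the best contraction factor in [1, Eq. (25)] is $\gamma=1-\lambda_\alpha/4$.

The *observation graph* is the bipartite graph that joins site $u$ to instant $z$ when $(u,z)\in\mathcal S$. The penalty vanishes exactly on signals of the form $X_{uz}=a_u-b_z$. Hence $\lambda_\alpha>0$ if and only if the observation graph is connected.

**Remark 1.** Proposition 3 of [1] asserts that $\gamma<1$ whenever $\mathcal S$ splits into a part meeting every instant and a part meeting every site. This is not correct as stated. Take $N=M=4$ and observe $(u,z)$ when $u-z$ is even. The diagonal and the remaining observations form such a split. Yet $X_{uz}=(-1)^u-(-1)^z$ vanishes on $\mathcal S$ and has zero penalty.

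### B. Space-Time Boxes

For $s\ge0$ let $\mathbf P_s=(\mathbf I+s\mathbf L)^{-1}$. For $s>0$,
$$\mathbf P_s=\frac1s\int_0^\infty e^{-\tau/s}e^{-\tau\mathbf L}\,d\tau .\tag{3}$$
Thus $\mathbf P_s$ is symmetric and stochastic, and its entries are positive when $s>0$. Also, $\mathbf P_s\le2\mathbf P_{s'}$ entrywise when $s'/2\le s\le s'$. The row $P_s(v,\cdot)$ serves as a neighborhood of $v$.

A *window* is a nonempty set of consecutive instants. A *box* is a triple $(v,W,s)$ consisting of a site, a window, and a number $s\ge0$. Its *size* is $s|W|^2$. It gives a set $F$ of entries the *mass*
$$\beta_{v,W,s}(F)=\frac1{|W|}\sum_{(u,z)\in F,\ z\in W}P_s(v,u).$$
On a path with unit weights, $P_s(v,\cdot)$ spreads over about $1+\sqrt s$ sites. For $s\ge1$, size is then comparable to squared area, away from the ends of the path.

We will use the following *balancing property*. Let $T\subset[M]$, $w\notin T$, and $n\le M$. Then one of two cases occurs:

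- Some window containing $w$, of length at most $n$, has exactly half of its instants in $T$.
- Some window containing $w$, of length $n$, has fewer than half of its instants in $T$.

To see this, grow $W$ from $\{w\}$ one instant at a time. The integer $2|W\cap T|-|W|$ starts at $-1$ and changes by $\pm1$ at each step.

### C. Maximal Inequalities

For $f$ on $[M]$, let $f^*(z)$ be the largest average of $|f|$ over a window containing $z$. For $f$ on $[N]$, let $f^\sharp=\sup_{s\ge0}\mathbf P_s|f|$. For $1<q\le2$,
$$\|f^*\|_q^q\le\frac{C}{q-1}\|f\|_q^q,\qquad\|f^\sharp\|_q^q\le\frac{C}{q-1}\|f\|_q^q.\tag{4}$$
The first bound is the Hardy–Littlewood inequality.

The second follows from the maximal ergodic theorem [15, Sec. VIII.7]. For a semigroup that contracts both $L^1$ and $L^\infty$, that theorem gives this bound for the supremum of the time averages. Apply it to $\mathbf H_\tau=\tau^{-1}\int_0^\tau e^{-\tau'\mathbf L}d\tau'$. By (3), $\mathbf P_s$ is the average of $\mathbf H_\tau$ against the probability density $s^{-2}\tau e^{-\tau/s}$.

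## III. A Stability Criterion Based on Local Cuts

### A. Problem Formulation

A *cut at the entry* $(v,w)$ is a pair $U\subset[N]$, $T\subset[M]$ with $v\in U$ and $w\notin T$. Its *crossing entries* are
$$\partial(U,T)=(U\times T^c)\cup(U^c\times T).$$
Deleting the observed crossing entries separates $v$ from $w$ in the observation graph. Define
$$\kappa_\alpha(v,w)=\min_{\text{cuts at }(v,w)}\ \max_{W\ni w,\ s|W|^2\le\alpha}\ \beta_{v,W,s}\big(\mathcal S\cap\partial(U,T)\big),\qquad\kappa_\alpha=\min_{v,w}\kappa_\alpha(v,w).\tag{5}$$
Thus $\kappa_\alpha(v,w)\ge\kappa$ means that $v$ cannot be separated from $w$ without deleting observations of mass at least $\kappa$ from some nearby box. An observed entry has $\kappa_\alpha(v,w)=1$, as the box $(v,\{w\},0)$ shows.

### B. Two Estimates

The first estimate says that a function is controlled if it spends enough time near each of its intermediate levels.

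**Lemma 1.** *Let $g$ and $h\ge0$ be real functions on $[M]$, let $\Omega\subset[M]$, and let $\kappa>0$. Put*
$$\varphi_t(z)=\min\big\{1,\ (h(z)/|g(z)-t|)^{3/2}\big\},$$
*with $\varphi_t(z)=1$ if $g(z)=t$. Suppose that for every $w\in\Omega$ and every $t$ strictly between $0$ and $g(w)$, the average of $\varphi_t$ over some window containing $w$ is at least $\kappa$. Then $\|g1_\Omega\|_2\le C\kappa^{-1}\|h\|_2$.*

*Proof.* Let $\theta=|g|1_\Omega$. Let $E_t$ be the set of $w\in\Omega$ for which $t$ lies strictly between $0$ and $g(w)$. Cover $E_t$ by a minimal family of the windows in the hypothesis. No instant lies in three of them, because among three intervals with a common point, one is covered by the other two. Hence
$$\sum_{w\in E_t}\theta(w)\le\sum_W\frac{\sum_{w\in W}\theta(w)}{\kappa|W|}\sum_{z\in W}\varphi_t(z)\le\frac2\kappa\sum_z\theta^*(z)\varphi_t(z).$$
Integrate over $t\in\mathbb R$. The left side gives $\|\theta\|_2^2$, and $\int\varphi_t(z)\,dt=6h(z)$. Therefore $\|\theta\|_2^2\le12\kappa^{-1}\|\theta^*\|_2\|h\|_2$, and (4) finishes the proof. □

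The second estimate measures how far a signal is from additive, on all boxes at once. Write $\mathbf x_v$ for row $v$ of $\mathbf X$, and $\operatorname{osc}_Wf=\max_Wf-\min_Wf$. Define $B_{vz}\ge0$ by
$$B_{vz}^2=\max_{W\ni z,\ s|W|^2\le\alpha}\ \sum_uP_s(v,u)\,\big(\operatorname{osc}_W(\mathbf x_v-\mathbf x_u)\big)^2 .$$

**Lemma 2.** *For every $\mathbf X$ and every $\epsilon\in(0,1]$,*
$$\|\mathbf B\|_F^2\le C\alpha\ln(2M)\,\mathcal E(\mathbf X),\tag{6}$$
$$\|\mathbf B\|_F^2\le C\alpha\ln(2/\epsilon)\,\mathcal E(\mathbf X)+C\epsilon\|\mathbf X\|_F^2 .\tag{7}$$

*Proof.* We first treat time. For an integer $\ell\ge1$, put $W_z=\{y\in[M]:|y-z|<\ell\}$, and define a seminorm by $\Theta_\ell(f)^2=\sum_z(\operatorname{osc}_{W_z}f)^2$. Then
$$\Theta_\ell(f)^2\le4\ell^2\|\mathbf D^{\mathsf T}f\|_2^2,\qquad\Theta_\ell(f)^2\le4\|f\|_2^2+16\ell\|f\|_2\|\mathbf D^{\mathsf T}f\|_2 .$$
The first bound is Cauchy–Schwarz. For the second, bound $\max_{W_z}f^2$ by $f(z)^2$ plus the total variation of $f^2$ on $W_z$, and sum over $z$.

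Expand $f$ in an orthonormal eigenbasis of $\mathbf{DD}^{\mathsf T}$, with eigenvalues $\omega$ and coefficients $\tilde f(\omega)$. Let $f_0$ be the part with $\ell^2\omega\le1$. For $i\ge1$, let $f_i$ be the part with $4^{i-1}<\ell^2\omega\le4^i$. The two bounds give
$$\Theta_\ell(f)\le2\ell\|\mathbf D^{\mathsf T}f_0\|_2+\sqrt{20}\sum_{i\ge1}2^{i/2}\|f_i\|_2 .$$
Write $2^{i/2}=2^{-i/4}2^{3i/4}$ and apply Cauchy–Schwarz. This yields
$$\Theta_\ell(f)^2\le C\sum_\omega m(\ell^2\omega)\tilde f(\omega)^2,\qquad m(y)=\min\{y,y^{3/4}\}.\tag{8}$$

We next sum over box shapes. Let $\ell$ run through the powers of two with $1\le\ell<2M$. A box of size at most $\alpha$ with $\ell/2<|W|\le\ell$ has $s\le s_\ell:=4\alpha/\ell^2$. Boxes with $s=0$ contribute nothing. Rounding $s$ up to a number $2^{-i}s_\ell$ gives
$$\|\mathbf B\|_F^2\le2\sum_\ell\sum_{i\ge0}\sum_{v,u}P_{2^{-i}s_\ell}(v,u)\,\Theta_\ell(\mathbf x_v-\mathbf x_u)^2 .$$
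For $a\in\mathbb R^N$, we have $\sum_{v,u}P_s(v,u)(a_v-a_u)^2=2a^{\mathsf T}(\mathbf I-\mathbf P_s)a$. An eigenvalue $\nu$ of $\mathbf L$ corresponds to an eigenvalue of $\mathbf I-\mathbf P_s$ that is at most $\min\{1,s\nu\}$. Moreover, $\sum_{i\ge0}\min\{1,2^{-i}y\}\le4\min\{y,\sqrt y\}$.

Let $\tilde X(\nu,\omega)$ be the coefficients of $\mathbf X$ in the product eigenbasis. Using (8), we obtain
$$\|\mathbf B\|_F^2\le C\sum_{\nu,\ \omega>0}\psi(\nu,\omega)\,\tilde X(\nu,\omega)^2,\qquad\psi=\sum_\ell\min\Big\{\frac x{y_\ell},\sqrt{\frac x{y_\ell}}\Big\}m(y_\ell),$$
where $x=\alpha\nu\omega$ and $y_\ell=\ell^2\omega$. Note that $\sum x\tilde X^2=\alpha\mathcal E(\mathbf X)$. Every term of $\psi$ is at most $x$, which proves (6).

For (7), split the geometric progression $y_\ell$ into three ranges.

- Terms with $y_\ell>1$ are at most $xy_\ell^{-1/4}$, and their sum is at most $Cx$.
- At most $C\ln(2/\epsilon)$ terms have $\epsilon<y_\ell\le1$.
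- Terms with $y_\ell\le\epsilon$ are at most $\sqrt{xy_\ell}$, and their sum is at most $2\sqrt{x\epsilon}\le x+\epsilon$.

Hence $\psi\le Cx\ln(2/\epsilon)+\epsilon$. □

### C. Local Connectivity Implies Stability

**Theorem 1.** *Let the pattern and $\alpha>0$ be arbitrary. If $\kappa_\alpha>0$, then*
$$\lambda_\alpha\ge\frac{c\,\kappa_\alpha^2}{\ln(2/\kappa_\alpha)}.\tag{9}$$
*Whether or not $\kappa_\alpha>0$, every $\mathbf X$ and every $\kappa\in(0,1]$ satisfy*
$$\sum_{(v,w):\ \kappa_\alpha(v,w)\ge\kappa}X_{vw}^2\le\frac C{\kappa^2}\Big(\|\mathbf J\circ\mathbf X\|_F^2+\alpha\ln(2M)\,\mathcal E(\mathbf X)\Big).\tag{10}$$

*Proof.* Define
$$A_{vz}=\sup_{s\ge0}\Big(\sum_uP_s(v,u)|J_{uz}X_{uz}|^{3/2}\Big)^{2/3}.$$
Applying (4) with $q=4/3$ to each column gives $\|\mathbf A\|_F^2\le C\|\mathbf J\circ\mathbf X\|_F^2$.

Fix a site $v$. We verify the hypothesis of Lemma 1 with
$$g(z)=X_{vz},\qquad h(z)=A_{vz}+B_{vz},\qquad\Omega=\{w:\kappa_\alpha(v,w)\ge\kappa\}.$$
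Let $w\in\Omega$. Replacing $\mathbf X$ by $-\mathbf X$ if necessary, assume $0<t<g(w)$. Set
$$a(u)=X_{vw}-X_{uw},\qquad U=\{u:a(u)<t\},\qquad T=\{z:g(z)<t\}.\tag{11}$$
Since $a(v)=0$, this is a cut at $(v,w)$. Some box $(v,W,s)$ of size at most $\alpha$, with $w\in W$, therefore gives its observed crossing entries mass at least $\kappa$.

We have the identity
$$g(z)-a(u)=X_{uz}+(X_{vz}-X_{uz})-(X_{vw}-X_{uw}).$$
Consequently, every observed $(u,z)$ with $z\in W$ satisfies
$$|g(z)-a(u)|\le R(u,z):=|J_{uz}X_{uz}|+\operatorname{osc}_W(\mathbf x_v-\mathbf x_u).\tag{12}$$
If the entry is also crossing, then $t$ lies between $a(u)$ and $g(z)$. In that case $|g(z)-t|\le R(u,z)$.

For each $z\in W$, the inequalities of Minkowski and Jensen give
$$\Big(\sum_uP_s(v,u)R(u,z)^{3/2}\Big)^{2/3}\le h(z).$$
By Markov's inequality, the sites $u$ for which $(u,z)$ is observed and crossing have total weight at most $\varphi_t(z)$ under $P_s(v,\cdot)$. The average of $\varphi_t$ over $W$ is thus at least $\kappa$, as required.

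Apply Lemma 1, square, and sum over $v$:
$$\kappa^2\sum_{\kappa_\alpha(v,w)\ge\kappa}X_{vw}^2\le C\big(\|\mathbf J\circ\mathbf X\|_F^2+\|\mathbf B\|_F^2\big).$$
Now (6) gives (10). For (9), take $\kappa=\kappa_\alpha$, so that the sum covers all entries. Use (7) with $\epsilon$ a sufficiently small absolute multiple of $\kappa_\alpha^2$, and absorb the last term into the left side. □

### D. Stability Implies Local Connectivity

We need a temporal cutoff. For an integer $\ell\ge1$, let $\chi$ be the tent $(\ell-|z-w|)_+$ on $[M]$, normalized so that $\|\chi\|_2=1$. Suppose its support has $n$ points. Before normalization, the tent has mean at least $\ell/2$ on its support. It has at most $2n$ nonzero differences, each equal to $\pm1$. Hence
$$\|\mathbf D^{\mathsf T}\chi\|_2^2\le8/\ell^2 .\tag{13}$$
By considering its superlevel sets, we see that $\chi^2$ is a mixture of uniform distributions on windows that contain $w$ and have length at most $2\ell-1$.

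**Theorem 2.** *If $\lambda=\lambda_\alpha>0$, then*
$$\kappa_{\alpha'}\ge\frac{\lambda^2}8\qquad\text{for}\qquad\alpha'=\frac{4\alpha\ln N}\lambda\Big(1+16\sqrt{\alpha d/\lambda}\Big)^2 .$$

*Proof.* Fix a cut $(U,T)$ at $(v,w)$. Put $s=4\alpha\ln N/\lambda$ and $\ell=\lceil8\sqrt{\alpha d/\lambda}\rceil$, so that $s(2\ell-1)^2\le\alpha'$. Let $\pi=P_s(v,\cdot)$ and $\phi=\sqrt\pi$.

We use $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$ on each edge, as in [16]. Since $s\mathbf L\pi=e_v-\pi$, and the entropy of $\pi$ is at most $\ln N$,
$$\phi^{\mathsf T}\mathbf L\phi\le\tfrac14\langle\mathbf L\pi,\ln\pi\rangle=\frac1{4s}\Big(\ln\pi_v-\sum_u\pi_u\ln\pi_u\Big)\le\frac{\ln N}{4s}.$$
Together with (13), this gives
$$\alpha\mathcal E(a\chi^{\mathsf T})\le\tfrac\lambda4\|a\|_2^2,\qquad\alpha\mathcal E(\phi b^{\mathsf T})\le\tfrac\lambda4\|b\|_2^2 .$$
Any $\mathbf X=a\chi^{\mathsf T}+\phi b^{\mathsf T}$ can be rewritten in the same form with $b\perp\chi$. Then $\|\mathbf X\|_F^2=\|a\|_2^2+\|b\|_2^2$, and so $\alpha\mathcal E(\mathbf X)\le\frac\lambda2\|\mathbf X\|_F^2$. By (2), all such signals satisfy
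$$\|\mathbf J\circ\mathbf X\|_F^2\ge\tfrac\lambda2\|\mathbf X\|_F^2 .\tag{14}$$

Let $m_1=\sum_{z\in T}\chi_z^2$ and $m_2=\sum_{u\notin U}\phi_u^2$. There are three cases.

If $m_1\le\lambda/4$, apply (14) to $e_v\chi^{\mathsf T}$. The observed instants of site $v$ outside $T$ have $\chi^2$-weight at least $\lambda/4$. These entries are crossing, so some box $(v,W,0)$ gives mass at least $\lambda/4$ to observed crossing entries.

If $m_2\le\lambda/4$, apply (14) to $\phi e_w^{\mathsf T}$. The same conclusion holds for the box $(v,\{w\},s)$.

Otherwise, apply (14) to $X_{uz}=\phi_u\chi_z(1_U(u)-1_T(z))$. Its square equals $\pi_u\chi_z^2$ on crossing entries and vanishes elsewhere. Thus
$$\|\mathbf X\|_F^2=m_1m_2+(1-m_1)(1-m_2)\ge\lambda/4,$$
as one checks at the corners of $[\lambda/4,1]^2$. So $\|\mathbf J\circ\mathbf X\|_F^2\ge\lambda^2/8$. This quantity is an average of $\beta_{v,W,s}(\mathcal S\cap\partial(U,T))$ over windows $W\ni w$ of length at most $2\ell-1$. One of these boxes gives mass at least $\lambda^2/8$. □

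### E. Sharpness of the Scales

**Proposition 1.**

*(a) On any connected graph, let $\ell\ge1$ be an integer, $M\ge8\ell$, and $\alpha=32\ell^2/d$. There are a pattern with $\kappa_\alpha\ge1/8$ and a rank-one signal with*
$$\mathbf J\circ\mathbf X=0,\qquad\|\mathbf X\|_F=1,\qquad\alpha\mathcal E(\mathbf X)\le256 .$$

*(b) Let $k\ge3$ be odd and $\alpha=k^2$. There is a pattern on a unit-weight path with $\lambda_\alpha\ge1/117$ and $\kappa_{\alpha'}\le2\alpha'/\alpha^2$ for all $\alpha'>0$.*

*Proof.* (a) Choose $v$ of degree $d$, and delete $2\ell-1$ consecutive entries from its record. Let $\mathbf X=e_v\chi^{\mathsf T}$, where $\chi$ is the tent supported on this gap. The claims about $\mathbf X$ follow from (13).

For $s=1/(2d)$, we have $\mathbf I-\mathbf P_s\succeq s\mathbf L/2$, so $1-P_s(v,v)\ge1/4$. Given a cut at a missing entry, use the balancing property with $n=8\ell$. In a window with exactly half of its instants in $T$, half of every row is crossing. The rows other than $v$ then supply observed crossing mass at least $1/8$. In the other case, row $v$ has more than $2\ell$ observed crossing entries in a window of length $8\ell$. Taking $s=0$ gives mass at least $1/4$.

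(b) Index sites $x$ and instants $y$ by $\{-2\alpha,\dots,2\alpha\}$. Declare $(x,y)$ missing when $x+y$ is even and $|x|(|y|+1)\le\alpha$.

At $(0,0)$, let $U$ be the even sites and $T$ the odd instants. The crossing entries are those with $x+y$ even. An observed crossing entry with $y\in W\ni0$ must have $|x|>\alpha/|W|$. The function $f(x)=x^2$ satisfies $-\mathbf Lf\le2$, so $\sum_xP_s(0,x)x^2\le2s$. Chebyshev's inequality gives $\kappa_{\alpha'}\le2\alpha'/\alpha^2$.

Now let $Q_0=(x,y)$ be missing. Choose a sign $i$ with $ix\ge0$. Choose a sign $j$ with $jy\ge0$ if $|y|\le\alpha$, and with $jy<0$ otherwise. In the latter case $x=0$. Put
$$Q_1=Q_0+(ik,j),\qquad Q_2=Q_1+(i,jk).$$
These points lie in the array. The point $Q_2=(x',y')$ is observed, since $|x'|(|y'|+1)>k^2$.

Consider the rectangles with opposite corners $Q_0,Q_1$ and $Q_1,Q_2$. Each consists of $k$ unit squares. Their other four corners have odd coordinate sum and are observed. Subtract the mixed differences of $\mathbf X$ over the two rectangles. This expresses $X_{Q_0}$ as a signed sum of five observed values and $2k$ mixed differences over unit squares.

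The squares of all such unit mixed differences sum to $\mathcal E(\mathbf X)$. For fixed $(i,j)$, the positions used are fixed translates of $Q_0$. Summing over the four sign choices gives
$$\|\mathbf X\|_F^2\le\|\mathbf J\circ\mathbf X\|_F^2+4\Big(5\|\mathbf J\circ\mathbf X\|_F+2k\sqrt{\mathcal E(\mathbf X)}\Big)^2\le117\big(\|\mathbf J\circ\mathbf X\|_F^2+\alpha\mathcal E(\mathbf X)\big).\qquad\square$$

**Remark 2.** Part (a) shows that the penalty weight in (9) must be at least of the order of the box size. Part (b) shows that the quadratic growth of $\alpha'$ in Theorem 2 is necessary.

## IV. Performance Analysis

### A. Successful Recovery Condition

The next condition involves no cuts and can be checked by filtering the pattern. The *test boxes* are the boxes $(v,W,\alpha/|W|^2)$ of size exactly $\alpha$, together with the complete site records $(v,[M],0)$. Let $\rho_\alpha$ be the smallest mass that a test box gives to $\mathcal S$.

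**Theorem 3.** *If $\rho_\alpha\ge\frac12+\delta$ with $\delta>0$, then*
$$\lambda_\alpha\ge\frac{c\,\delta}{\ln^2(e/\delta)} .$$

*Proof.* Let $q=1+1/\ln(e/\delta)$ and $p=2/q$. Both lie in $(1,2)$. Define
$$A'_{vz}=\sup_{W\ni z,\ s\ge0}\Big(\frac1{|W|}\sum_{y\in W}\sum_uP_s(v,u)|J_{uy}X_{uy}|^p\Big)^{1/p}.$$
Applying the two inequalities in (4) successively gives
$$\|\mathbf A'\|_F^2\le C\ln^2(e/\delta)\|\mathbf J\circ\mathbf X\|_F^2 .$$
Fix $v$, and put $g(z)=X_{vz}$ and $h(z)=2(2/\delta)^{1/p}(A'_{vz}+B_{vz})$. We verify the hypothesis of Lemma 1 with $\Omega=[M]$ and $\kappa=1/2$.

As before, assume $0<t<g(w)$, and take $a$ and $T$ from (11). Use the balancing property with $n=M$. If some window $W\ni w$ has exactly half of its instants in $T$, choose the box $(v,W,\alpha/|W|^2)$. Otherwise $|T|<M/2$, and we choose $(v,[M],0)$.

Let $\eta$ be $(2/\delta)^{1/p}$ times the $L^p$ norm, under the chosen box, of the function $R$ in (12). Then $2\eta\le h(z)$ throughout its window $W$. The entries with $R>\eta$ have mass at most $\delta/2$. Hence the observed entries with $R\le\eta$ have mass greater than $1/2$. There are therefore a site $u$ of positive weight and a set $W'\subset W$ such that
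$$|W'|>|W|/2,\qquad|g(z)-a(u)|\le\eta\quad(z\in W').$$

In the first case, $W'$ meets both $T$ and $T^c$, so $|a(u)-t|\le\eta$. In the second case, $u=v$, $a(u)=0$, and $W'$ meets $T^c$. Then $0<t\le\eta$, and the same bound holds. In both cases $|g-t|\le2\eta\le h$ on $W'$. Thus $\varphi_t=1$ on more than half of $W$.

Apply Lemma 1 and sum over $v$. Since $(2/\delta)^{2/p}=(2/\delta)^q\le4e/\delta$,
$$\delta\|\mathbf X\|_F^2\le C\big(\ln^2(e/\delta)\|\mathbf J\circ\mathbf X\|_F^2+\|\mathbf B\|_F^2\big).$$
Use (7) with $\epsilon$ a sufficiently small absolute multiple of $\delta$. □

**Proposition 2.** *Let the graph be any connected graph.*

*(a) If $N$ and $M$ are even and $\rho<1/2$, there are $\mathbf J$ and $\alpha$ with $\rho_\alpha\ge\rho$ for which two distinct rank-one signals of zero penalty agree on $\mathcal S$. In particular, $\lambda_\alpha=0$.*

*(b) If $2n$ divides $N$ and $M$, and $\delta=1/(3n)$, there are $\mathbf J$ and $\alpha$ with $\rho_\alpha\ge\frac12+\delta$ and $\lambda_\alpha\le3\delta$.*

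*Proof.* As $s\to\infty$, all entries of $\mathbf P_s$ tend to $1/N$. So if all rows and columns have the same observed fraction, $\rho_\alpha$ tends to that fraction as $\alpha\to\infty$.

For (a), observe $(u,z)$ when $u-z$ is even. The fraction is $1/2$, and the signals $(-1)^u$ and $(-1)^z$ agree on $\mathcal S$.

For (b), also observe the entries with $u-z\equiv1\pmod{2n}$. The fraction becomes $\frac12+\frac1{2n}$. The difference of the two signals has zero penalty, and a fraction $1/n$ of its squared norm is observed. □

### B. Recovery Error Bound

**Proposition 3.** *Let $\widehat{\mathbf X}$ solve (1).*

*(a) If $\lambda_\alpha>0$, $\operatorname{rank}\mathbf X\le r$, and $\mu\ge\|\mathbf J\circ\mathbf V\|_2$, then*
$$\|\widehat{\mathbf X}-\mathbf X\|_F\le\frac{2\mu\sqrt{2r}}{\lambda_\alpha}+\sqrt{\frac{\alpha\mathcal E(\mathbf X)}{\lambda_\alpha}} .$$

*(b) If $\mu=0$ and $\kappa\in(0,1]$, then for any pattern the Frobenius error on the entries with $\kappa_\alpha(v,w)\ge\kappa$ is at most*
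$$C\kappa^{-1}\sqrt{\ln(2M)}\,\Big(\|\mathbf J\circ\mathbf V\|_F+\sqrt{\alpha\mathcal E(\mathbf X)}\Big).$$

*Proof.* Let $\mathbf Z=\widehat{\mathbf X}-\mathbf X$ and $\Delta^2=\|\mathbf J\circ\mathbf Z\|_F^2+\alpha\mathcal E(\mathbf Z)$. First-order optimality and Cauchy–Schwarz give
$$\Delta^2\le\langle\mathbf J\circ\mathbf V,\mathbf Z\rangle+\Delta\sqrt{\alpha\mathcal E(\mathbf X)}+\mu\big(\|\mathbf X\|_*-\|\mathbf X+\mathbf Z\|_*\big).\tag{15}$$
If $\mu=0$, then $\Delta\le\|\mathbf J\circ\mathbf V\|_F+\sqrt{\alpha\mathcal E(\mathbf X)}$, and (10) proves (b).

For (a), we use the decomposition of [17]. Write $\mathbf Z=\mathbf Z'+\mathbf Z''$, where $\mathbf Z''$ is the compression of $\mathbf Z$ to the orthogonal complements of the column and row spaces of $\mathbf X$. Then $\|\mathbf X+\mathbf Z''\|_*=\|\mathbf X\|_*+\|\mathbf Z''\|_*$ and $\|\mathbf Z'\|_*\le\sqrt{2r}\|\mathbf Z\|_F$. Since $\langle\mathbf J\circ\mathbf V,\mathbf Z\rangle\le\mu\|\mathbf Z\|_*$, the first and last terms on the right of (15) total at most $2\mu\sqrt{2r}\|\mathbf Z\|_F$. Now use $\|\mathbf Z\|_F\le\Delta/\sqrt{\lambda_\alpha}$ twice. □

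**Remark 3.** Fix the pattern, and let the noise entries be independent $\mathcal N(0,\sigma^2)$. Jensen's inequality and standard Gaussian estimates [18] show that $\|\mathbf J\circ\mathbf V\|_2\le\mu:=2\sigma(\sqrt N+\sqrt M)$ with probability at least $1-e^{-(N+M)/2}$. Suppose that $\kappa_\alpha\ge\kappa>0$, or that $\rho_\alpha\ge\frac12+\delta$ with $\delta>0$. On this event, every signal of rank at most $r$ satisfies
$$\|\widehat{\mathbf X}-\mathbf X\|_F\le K\Big(\sigma\sqrt{r(N+M)}+\sqrt{\alpha\mathcal E(\mathbf X)}\Big),\tag{16}$$
where $K$ depends only on $\kappa$ or $\delta$. No incoherence assumption is needed.

Under the cut condition, no method can avoid the second term. The signals $\pm\mathbf X$ of Proposition 1(a) produce the same data, so one of them incurs an error of at least $\sqrt{\alpha\mathcal E(\mathbf X)}/16$.

## V. Comparison with Related Works

### A. Recovery Conditions for Differential Smoothness

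The uniqueness condition of [2] requires every site to be observed, and every instant to share an observed site with one reference instant. It is a special case of connectivity and supplies no stability constant. The eigenvalue bounds in [3, Theorem 2] have lower bound zero. The error bound in [1, Proposition 2] contains the unestimated factor $(1-\gamma)^{-1}$ and the full noise norm $\|\mathbf V\|_F$.

Theorems 1 and 3 estimate that factor, and (16) reduces the noise term to the low-rank order. We know of no earlier cut criterion or density threshold for this model.

### B. Additive Models and Waves

For additive matrices, Chen, Xi, and Yu [5] relate the entrywise minimax error to effective resistance in the observation graph. Jochmans and Weidner [6] use its spectral gap. Good global connectivity does not suffice here. The observation graph in Proposition 1(a) is nearly complete, yet $\lambda_\alpha\le8\alpha d/\ell^2$ for every $\alpha$.

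On a path, $\mathcal E$ discretizes $\|\partial_x\partial_yf\|_2^2$, and $\partial_x\partial_y$ is the wave operator in characteristic coordinates. The results of [7]–[9] concern exact solutions of the wave equation on bounded domains. The obstruction in Proposition 2(a) is of the type familiar from these works and from additive models. Theorem 3 shows that a local majority excludes it, and also excludes every approximate cancellation among different box shapes.

### C. Bandlimited Functions

The Logvinenko–Sereda theorem allows any positive local density and any bounded spectrum [10]. A version for strips appears in [11]. Differential smoothness corresponds instead to a hyperbolic cross, for which the next section shows that the threshold is one half. Unlike the classical theorem, our result requires the cross to be sufficiently narrow.

## VI. Extension to Continuous Signals

**Theorem 4.** *Let $\delta>0$, and let a measurable set $S\subset\mathbb R^2$ occupy at least a fraction $\frac12+\delta$ of every axis-parallel rectangle of unit area. If $f$ and $\partial_x\partial_yf$ belong to $L^2(\mathbb R^2)$, then*
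$$\delta\|f\|_2^2\le C\Big(\ln^2(e/\delta)\|f\|_{L^2(S)}^2+\|\partial_x\partial_yf\|_2^2\Big).\tag{17}$$
*In particular, $\|f\|_2^2\le C\delta^{-1}\ln^2(e/\delta)\|f\|_{L^2(S)}^2$ when the spectrum of $f$ lies in $\{|\xi_1\xi_2|\le c\sqrt\delta\}$.*

*For every $\rho<1/2$, some set occupies at least a fraction $\rho$ of every such rectangle but admits no bound $\|f\|_2\le K\|f\|_{L^2(S)}$ on any cross $\{|\xi_1\xi_2|\le\epsilon\}$ with $\epsilon>0$.*

*Proof.* By density, it suffices to prove (17) for real $f\in C_c^\infty$. Lemma 1 holds on $\mathbb R$ for $g\in C_c$ and $\Omega=\mathbb R$, with open intervals as windows. Its covering step is applied to compact subsets of $E_t$.

Follow the proof of Theorem 3, with the same $p$ and $g=f(v,\cdot)$. For $0<t<g(w)$, the density of $\{g<t\}$ in an interval centered at $w$ varies continuously from $0$ toward $1$ as the interval grows. It therefore equals $1/2$ in some interval $W$, so the first case always applies. Use as the box the uniform measure on $I\times W$, where $I$ is centered at $v$ and $|I||W|=1$.

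Inequality (12) holds with $\iint_{I\times W}|\partial_x\partial_yf|$ in place of the oscillation. Let $\mathcal M$ be the maximal operator over axis-parallel rectangles. We may then take
$$A'=\big(\mathcal M(|f|^p1_S)\big)^{1/p},\qquad B=\mathcal M(\partial_x\partial_yf).$$
The operator $\mathcal M$ is dominated by the composition of two Hardy–Littlewood operators. Hence $\|A'\|_2^2\le C\ln^2(e/\delta)\|f\|_{L^2(S)}^2$ and $\|B\|_2\le C\|\partial_x\partial_yf\|_2$. Integrating the conclusion of Lemma 1 over $v$ proves (17). Plancherel's theorem gives the second claim.

For the last claim, let $a(x)=\operatorname{sign}\sin(nx)$ and $S=\{(x,y):a(x)=a(y)\}$. A rectangle of unit area has a side of length at least one. So $S$ has density at least $\frac12-\frac\pi{2n}$ in it, which exceeds $\rho$ for large $n$.

Approximate $a$ in mean square by a trigonometric polynomial $\tilde a$ of the same period. Take a nonzero Schwartz function $\zeta$ with compact spectrum, and put
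$$f_R(x,y)=\big(\tilde a(x)-\tilde a(y)\big)\,\zeta(x/R)\,\zeta(y/R).$$
For large $R$, the spectrum of $f_R$ lies in any prescribed cross. As $R\to\infty$, the ratio $\|f_R\|_{L^2(S)}^2/\|f_R\|_2^2$ tends to the corresponding ratio of period averages of $(\tilde a(x)-\tilde a(y))^2$. That ratio tends to zero as $\tilde a\to a$. □

## VII. Conclusions

Under differential smoothness, uniqueness is equivalent to connectivity of the observation graph. We have shown that stability is governed by its local connectivity, up to the change of scale in Theorem 2. Among conditions on density alone, the threshold is one half. The constants in both sufficient conditions are independent of the graph, its weights, and the record length, and they give error bounds for LRDS under deterministic outages.

We have not determined the best exponent of $\kappa_\alpha$ in (9), whether the logarithmic factors can be removed, or whether Theorem 4 extends to crosses of arbitrary width.
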